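# A SHORT PROOF OF LU'S CENTRAL LIMIT THEOREM FOR KERNEL DENSITY ESTIMATORS UNDER DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu (2001) established the joint asymptotic normality of kernel density estimators for processes that are $L_2$-stable with respect to an α-mixing process. The assumptions include a Lipschitz kernel, uniformly bounded joint densities, decay conditions on the mixing and stable coefficients, and bandwidths with $nh^d\to\infty$ and $nh^{2d}\to0$. We give a short proof under a subset of those assumptions. The characteristic function is compared with that for an independent sample, one observation at a time, and the past of each observation is cut just once. No blocks or fourth moments are used, and the variance of the estimator is never computed. The limit holds at all Lebesgue points of the density, and we characterize exactly the points where it holds. A variant of the proof removes the condition $nh^{2d}\to0$ when the stable coefficients are $o(m^{-3-2/d})$.

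*Key words and phrases:* Asymptotic normality, α-mixing, characteristic function, kernel density estimator, near-epoch dependence, stable stationary process.

## 1. Introduction

Under weak dependence, a kernel density estimator often has the same normal limit as under independence. Robinson (1983) proved a result of this kind for α-mixing sequences, and Hallin and Tran (1996) proved one for linear processes, which need not be mixing. Lu (2001) treated both classes together by working with functionals of a mixing process. The purpose of this paper is to give a short proof of Lu's theorem.

Let $\{Z_t\}$ be a strictly stationary sequence, possibly vector-valued, and put $\mathcal F_t=\sigma(Z_s,\,s\le t)$ and $\mathcal G_t=\sigma(Z_s,\,s\ge t)$.

**DEFINITION 1.** The sequence $\{Z_t\}$ is *α-mixing* if its mixing coefficients

$$\alpha(\ell)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathcal F_0,\ B\in\mathcal G_\ell\}$$

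tend to zero as $\ell\to\infty$.

**DEFINITION 2.** A real stationary sequence $\{X_t\}$ is *$L_2$-stable* with respect to $\{Z_t\}$ if there are Borel functions $g_m$ such that, with $X_t^{(m)}=g_m(Z_t,\dots,Z_{t-m+1})$, the stable coefficients

$$v(m)=E|X_t-X_t^{(m)}|^2$$

tend to zero as $m\to\infty$.

This notion, a form of near-epoch dependence, goes back to Ibragimov (1962). It implies that $X_t$ is almost surely equal to an $\mathcal F_t$-measurable variable, so we take $X_t$ to be $\mathcal F_t$-measurable.

Lu's proof replaces the whole sample by its approximation and then applies Bernstein's method of large and small blocks. The proof given here rests on the following observation. With bandwidth $h$ in dimension $d$, the observations that contribute to the estimator at a given point are typically $h^{-d}$ time units apart. The condition $nh^{2d}\to0$ says that this spacing is much longer than $\sqrt n$. We may therefore delete the $\sqrt n$ terms preceding any one observation at negligible cost. Across a gap of that length the mixing coefficient is $O(1/n)$, which is small enough for one application of the covariance inequality to dispose of the entire remaining past. Stability only makes the gap somewhat longer.

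Section 2 states the assumptions and the two main theorems. Section 3 compares the proof with earlier ones and credits its ingredients. Section 4 gives an explicit condition on $v$ under which more bandwidths are allowed. All proofs are in Section 5.

## 2. General result

Fix $d\ge1$ and let $Y_t=(X_{t-d+1},\dots,X_t)'$. Given $X_1,\dots,X_n$, a kernel $K$ and a bandwidth $h=h_n>0$, the density $f$ of $Y_t$ is estimated by

$$f_n(y)=(nh^d)^{-1}\sum_{t=d}^nK_t(y),\qquad K_t(y)=K((y-Y_t)/h).\tag{2.1}$$

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L_p$ norm. Unspecified limits are taken as $n\to\infty$.

**ASSUMPTION 1.** $\ell\sum_{j\ge\ell}\alpha(j)\to0$ as $\ell\to\infty$.

**ASSUMPTION 2.** $\{X_t\}$ is $L_2$-stable with respect to $\{Z_t\}$, and $Y_t$ has a density $f$.

**ASSUMPTION 3.** $K$ is a bounded, Lipschitz probability density on $R^d$, and $Q(s)=\sup_{\|u\|\ge s}K(u)$ satisfies $\int_{R^d}Q(\|u\|)\,du<\infty$.

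**ASSUMPTION 4.** (i) $f$ is Lipschitz. (ii) The vectors $(Y_0,Y_j)$, $j\ge1$, have densities bounded by a common constant. For $j<d$, repeated coordinates are listed once, so that the vector is $(X_{-d+1},\dots,X_j)$.

**ASSUMPTION 5.** (i) $h\to0$, $nh^d\to\infty$ and $nh^{2d}\to0$. (ii) $nh^{d+2}\to0$.

**ASSUMPTION 6.** There are positive integers $q=q(n)$ with $qh^d\to0$ and $v(q)=O(h^{3d+2})$.

*Remark 1.* Assumptions 1–5 are those of Lu (2001), with the same numbering. Assumption 6 keeps only parts (iii) and (v) of Lu's Assumption 6. The other three parts involve a block length and are not needed.

For distinct points $y_1,\dots,y_k\in R^d$, put

$$T_n=(nh^d)^{1/2}\big(f_n(y_1)-Ef_n(y_1),\dots,f_n(y_k)-Ef_n(y_k)\big)'.$$

Let $\Sigma$ be the diagonal matrix with entries $f(y_a)\int K^2$, $a=1,\dots,k$, and let

$$\sigma_n^2(y)=h^{-d}EK_0(y)^2=\int K^2(u)f(y-hu)\,du.$$

**THEOREM 1.** *Let Assumptions 1–3, 4(ii), 5(i) and 6 hold, and let $y_1,\dots,y_k$ be any distinct points. Then*

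$$T_n\xrightarrow{\mathcal L}N(\mathbf 0,\Sigma)\tag{2.2}$$

*if and only if*

$$\sigma_n^2(y_a)\to f(y_a)\int K^2,\qquad a=1,\dots,k.\tag{2.3}$$

*In particular, (2.2) holds whenever the $y_a$ are Lebesgue points of $f$. These include all continuity points of $f$ and almost all points of $R^d$.*

*Remark 2.* Lu's Theorem 1 is printed with no condition on the points. Some condition has to be understood, because changing the value of $f$ at $y_1$ changes $\Sigma$ but affects neither $T_n$ nor the hypotheses. Lu's proof uses exactly (2.3), which appears there as (5.2b). Theorem 1 thus gives Lu's conclusion at every set of points where it is true. The next theorem is Lu's Theorem 2 and needs no such proviso.

**THEOREM 2.** *Let Assumptions 1–6 hold and let $\int\|u\|K(u)\,du<\infty$. Then, for any distinct points $y_1,\dots,y_k$,*

$$(nh^d)^{1/2}\big(f_n(y_1)-f(y_1),\dots,f_n(y_k)-f(y_k)\big)'\xrightarrow{\mathcal L}N(\mathbf 0,\Sigma).\tag{2.4}$$

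## 3. Relation with earlier proofs

### 3.1 *The blocking proof of Lu* (2001)

The only earlier proof known to us under Lu's hypotheses is the original one. It starts from a covariance inequality and elementary kernel moments, as we do in Lemmas 1 and 2. Six further lemmas then

- transfer the kernel moments to the approximating process;
- compare the two estimators;
- remove the small blocks;
- decouple the large blocks;
- compute the variance of the large blocks;
- bound their fourth moments, so that Lindeberg's theorem applies.

Here these steps are replaced by Lemma 3 and the expansion of one characteristic function.

### 3.2 *Proofs of Lindeberg type*

Blocks have been avoided in neighbouring settings by versions of Lindeberg's method; see Rio (1995), Coulon-Prieur and Doukhan (2000) and Neumann (2013).

The closest work is Bardet *et al.* (2008). Their Lemma 3 bounds the distance to a Gaussian characteristic function by a Lyapunov term plus the sum of covariances in (5.5) below, and our first step is that reduction. We compare with independent copies of the summands instead of Gaussian variables, which makes it a one-line recursion. Their Proposition 4.2 on density estimation does not cover Theorem 1. It concerns $d=1$ and weak dependence coefficients of order $r^{-\theta}$ with $\theta>3$, or a faster rate in the non-causal case.

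El Machkouri (2011) applies Lindeberg's method to density estimators for α-mixing random fields. That proof estimates the first- and second-order Taylor terms separately, expands the remote past lag by lag, and constructs a cut-off from the tails of the mixing coefficients. For functionals of i.i.d. fields, El Machkouri (2014) first passes to an $m$-dependent field and derives the kernel moments for it. None of these steps occurs in our proof of Theorem 1.

*Remark 3.* Two other ingredients are borrowed. Bounding near neighbours by pair moments and distant ones by mixing is familiar from Poisson approximation (Chen (1975)). Approximating only the later variable in a covariance is how McLeish (1975) handles functions of mixing processes. Our contribution is to show that, under Lu's hypotheses, these devices and a single explicit cut make up the whole proof. The density bound is applied only to the original observations, so nothing about the law of the approximating process is needed. The remote past enters as one random variable of modulus one, so no series of covariances has to be summed over it.

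## 4. An explicit condition on the stable coefficients

If the remote past is expanded lag by lag, in the manner of Rio (1995), the same estimates allow all the bandwidths of the independent case. This result is not used in proving Theorems 1 and 2.

**THEOREM 3.** *Let Assumptions 1–3 and 4(ii) hold, let $h\to0$ and $nh^d\to\infty$, and suppose that*

$$v(m)=o(m^{-(3d+2)/d})\qquad\text{as } m\to\infty.\tag{4.1}$$

*Then the conclusions of Theorem 1 hold. If also Assumptions 4(i) and 5(ii) hold and $\int\|u\|K(u)\,du<\infty$, then (2.4) holds for any distinct points.*

*Remark 4.* Theorem 3 contains Theorem 5 and Corollary 3 of Lu (2001). Those results require $v(m)=O(m^{-b})$ with an exponent $b>3(3d+2)/(2d)$, and they tie the bandwidth to the rates of decay. Normality under the bandwidth conditions of the independent case is already known for linear processes (Wu and Mielniczuk (2002)), and for mixing fields and functionals of i.i.d. fields (El Machkouri (2011, 2014)), each under its own hypotheses. We do not claim to contain those results.

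## 5. Proofs of the theorems

Throughout this section, Assumptions 2, 3 and 4(ii) hold, $n\ge d$ and $h\le1$. Constants $C$ may depend on the process, on $K$ and $d$, and on the vector $c$ fixed in Subsection 5.2. They do not depend on $n$, $h$, or any time index or lag. For complex variables, $\operatorname{Cov}(U,V)=EUV-EU\,EV$.

### 5.1 *Basic lemmas*

Apart from Lévy's continuity theorem, we quote only two classical facts.

**LEMMA 1.** (a) *If $U$ and $V$ are bounded complex variables, measurable with respect to $\mathcal F_s$ and $\mathcal G_{s+\ell}$ respectively, then $|\operatorname{Cov}(U,V)|\le16\|U\|_\infty\|V\|_\infty\,\alpha(\ell)$.*

(b) *If $f,\psi\in L_1(R^d)$ and $x\mapsto\sup_{\|u\|\ge\|x\|}|\psi(u)|$ is integrable, then $\int\psi(u)f(y-hu)\,du\to f(y)\int\psi$ as $h\to0$, at every Lebesgue point $y$ of $f$.*

PROOF. Part (a) is Theorem A.5 of Hall and Heyde (1980), applied to real and imaginary parts. Part (b) is Theorem 1.25 in Chapter I of Stein and Weiss (1971). ∎

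**LEMMA 2.** *For $x,y\in R^d$ and $j\ge1$,*

(a) $EK_0(x)K_j(y)\le Ch^{d+\min(j,d)}$;

(b) $EK_0(y)\le Ch^d$;

(c) $EK_0(x)K_0(y)=o(h^d)$ *as $h\to0$, if $x\ne y$.*

PROOF. (a) Let $r=\min(j,d)$ and let $\pi$ be the projection on the last $r$ coordinates. Then $K_j(y)\le Q(\|\pi y-\pi Y_j\|/h)$, and $(Y_0,\pi Y_j)$ is the vector in Assumption 4(ii). Hence the expectation is at most $Ch^{d+r}\int_{R^r}Q(\|w\|)\,dw$. This integral is finite by Assumption 3 and polar coordinates, since $Q$ is bounded and $r\le d$.

(b) By stationarity, Jensen's inequality and (a),

$$(EK_0(y))^2\le E\Big(M^{-1}\sum_{s=1}^MK_{sd}(y)\Big)^2\le\|K\|_\infty^2/M+Ch^{2d}.$$

Let $M\to\infty$.

(c) The point $Y_0$ is at distance at least $\rho=\|x-y\|/2$ from one of $x$ and $y$. Thus $K_0(x)K_0(y)\le Q(\rho/h)\{K_0(x)+K_0(y)\}$. Now use (b) and the fact that $Q(s)\downarrow0$ as $s\to\infty$. ∎

### 5.2 *A comparison lemma*

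Fix $c\in R^k$, put $\varepsilon=(nh^d)^{-1/2}$, and define

$$G(x)=\varepsilon\sum_{a=1}^kc_a\{K((y_a-x)/h)-EK_0(y_a)\},\qquad \xi_t=G(Y_t),\qquad S_t=\sum_{s=d}^t\xi_s,$$

with $S_t=0$ for $t<d$. Then $E\xi_t=0$ and $S_n=c'T_n$. By Assumption 3,

$$|G(x)|\le C\varepsilon,\qquad |G(x)-G(z)|\le C\varepsilon h^{-1}\|x-z\|.\tag{5.1}$$

By Lemma 2(b), $|\xi_t|\le C\varepsilon\{h^d+\sum_aK_t(y_a)\}$. Since $\varepsilon^2h^d=1/n$, parts (a) and (b) of that lemma give

$$E|\xi_0\xi_j|+(E|\xi_0|)^2\le Cn^{-1}h^{\min(j,d)},\qquad j\ge1.\tag{5.2}$$

On expanding the square, parts (b) and (c) give, as $h\to0$,

$$nE\xi_0^2=s_n^2+o(1),\qquad\text{where}\quad s_n^2=\sum_{a=1}^kc_a^2\sigma_n^2(y_a)\le C.\tag{5.3}$$

Let $\varphi=Ee^{i\xi_0}$ and $\Delta_n=|Ee^{iS_n}-\varphi^{\,n-d+1}|$. If the $Y_t$ were independent, $\Delta_n$ would be zero.

**LEMMA 3.** *For all positive integers $\ell$ and $q$,*

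$$\Delta_n\le C\big\{h+(\ell+q)h^d+n\varepsilon\,\alpha(\ell)+n\varepsilon h^{-1}v(q)^{1/2}\big\}.\tag{5.4}$$

PROOF. Put $D_t=e^{i\xi_t}-\varphi$, so that $Ee^{iS_t}=\varphi Ee^{iS_{t-1}}+E(e^{iS_{t-1}}D_t)$. Since $|\varphi|\le1$, iteration gives

$$\Delta_n\le\sum_{t=d}^n|E(e^{iS_{t-1}}D_t)|.\tag{5.5}$$

We cut the past at lag $L=\ell+q+d$, writing $e^{iS_{t-1}}=(e^{iS_{t-1}}-e^{iS_{t-L}})+e^{iS_{t-L}}$.

*The recent past.* We have $|e^{iS_{t-1}}-e^{iS_{t-L}}|\le\sum_{j=1}^{L-1}|\xi_{t-j}|$ and $|D_t|\le|\xi_t|+E|\xi_0|$. By (5.2),

$$\big|E\{(e^{iS_{t-1}}-e^{iS_{t-L}})D_t\}\big|\le Cn^{-1}\sum_{j=1}^{L-1}h^{\min(j,d)}\le Cn^{-1}(h+Lh^d).\tag{5.6}$$

*The remote past.* Let $\tilde\xi_t=G(X^{(q)}_{t-d+1},\dots,X^{(q)}_t)$. This variable is $\mathcal G_{t-q-d}$-measurable. By (5.1), $|\tilde\xi_t|\le C\varepsilon$ and $\|\xi_t-\tilde\xi_t\|_2\le C\varepsilon h^{-1}v(q)^{1/2}$. For any bounded $\mathcal F_{t-\ell-q-d}$-measurable $U$, Lemma 1(a) and the Cauchy–Schwarz inequality therefore give

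$$\begin{aligned}|E(UD_t)|&=\big|\operatorname{Cov}(U,e^{i\tilde\xi_t}-1)+\operatorname{Cov}(U,e^{i\xi_t}-e^{i\tilde\xi_t})\big|\\&\le C\varepsilon\big\{\|U\|_\infty\,\alpha(\ell)+\|U\|_2\,h^{-1}v(q)^{1/2}\big\}.\end{aligned}\tag{5.7}$$

Take $U=e^{iS_{t-L}}$, for which both norms equal one. Adding (5.6) and (5.7) and summing over $t$ proves (5.4). ∎

### 5.3 *Proofs of Theorems 1 and 2*

PROOF OF THEOREM 1. Since $\alpha$ is nonincreasing, Assumption 1 gives $j^2\alpha(2j)\le j\sum_{s\ge j}\alpha(s)\to0$, and so $\alpha(\ell)=O(\ell^{-2})$. Apply Lemma 3 with $\ell=\lceil\sqrt n\,\rceil$ and with $q$ from Assumption 6. Then $n\alpha(\ell)=O(1)$, while both $\ell h^d$ and $n\varepsilon h^{-1}v(q)^{1/2}$ are $O(\sqrt n\,h^d)$. By Assumptions 5(i) and 6,

$$\Delta_n=O\big(h+qh^d+\sqrt n\,h^d+\varepsilon\big)\to0.\tag{5.8}$$

Since $E\xi_0=0$ and $|\xi_0|\le C\varepsilon\to0$, Taylor's formula and (5.3) give

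$$\varphi=1-\tfrac12E\xi_0^2+O(\varepsilon E\xi_0^2)=1-\frac{s_n^2+o(1)}{2n}.$$

As $s_n^2$ is bounded, $\varphi^{\,n-d+1}=e^{-s_n^2/2}+o(1)$. Together with (5.8), this shows that for every $c\in R^k$,

$$Ee^{ic'T_n}=\exp\Big\{-\frac12\sum_{a=1}^kc_a^2\sigma_n^2(y_a)\Big\}+o(1).$$

Thus (2.3) implies (2.2) by Lévy's theorem. The converse follows on taking $c$ to be each coordinate vector in turn. Finally, (2.3) holds at Lebesgue points by Lemma 1(b) with $\psi=K^2$, because $Q^2\le\|K\|_\infty Q$. ∎

PROOF OF THEOREM 2. Since $f$ is Lipschitz, every point is a Lebesgue point, so (2.2) holds. Moreover, as $\int\|u\|K(u)\,du<\infty$,

$$Ef_n(y)=\frac{n-d+1}{n}\int K(u)f(y-hu)\,du=f(y)+O(h+n^{-1}).$$

By Assumption 5(ii), $(nh^d)^{1/2}(h+n^{-1})\to0$, and (2.4) follows. ∎

### 5.4 *Proof of Theorem 3*

In Subsection 5.3, Assumption 6 and the condition $nh^{2d}\to0$ were used only to obtain $\Delta_n\to0$. It suffices to prove this under the present hypotheses.

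Fix $\eta>0$ and take $L=\lceil\eta h^{-d}\rceil$, so that $L\ge3d$ for large $n$. Inequalities (5.5) and (5.6) remain valid, since the latter holds for any $L\ge1$. For the remote past, use the finite expansion

$$e^{iS_{t-L}}=1+\sum_{j\ge L}U_j,\qquad U_j=e^{iS_{t-j}}-e^{iS_{t-j-1}}.$$

Here $U_j$ is $\mathcal F_{t-j}$-measurable and $|U_j|\le|\xi_{t-j}|$. Hence $\|U_j\|_\infty\le C\varepsilon$ and $\|U_j\|_2\le Cn^{-1/2}$, by (5.1) and (5.3). Apply (5.7) to $U_j$ with $\ell=q=\lfloor j/3\rfloor$, which is allowed because $\ell+q+d\le j$. Since $ED_t=0$, we obtain, uniformly in $t$,

$$n\,|E(e^{iS_{t-L}}D_t)|\le Ch^{-d}\sum_{j\ge L}\alpha(\lfloor j/3\rfloor)+Ch^{-1-d/2}\sum_{j\ge L}v(\lfloor j/3\rfloor)^{1/2}.$$

For fixed $\eta$, the first sum is $o(L^{-1})=o(h^d)$ by Assumption 1. The second is $o(L^{-1/2-1/d})=o(h^{1+d/2})$ by (4.1). The right-hand side therefore tends to zero, and (5.5) and (5.6) give $\limsup_n\Delta_n\le C\eta$, with $C$ independent of $\eta$. Let $\eta\downarrow0$. ∎
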